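\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Tu}{\underline{T}}
\newcommand{\TI}{T_{\mathrm I}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Input-to-State Stability of Periodic Orbits of Infinite-Dimensional Systems with Impulse Effects via the Jitter Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study local input-to-state stability (LISS) of transversal periodic orbits of semilinear systems with impulse effects on a Hilbert space. The switching surface is assumed to depend on finitely many coordinates that are differentiable along solutions. In finite dimension, LISS of such an orbit is equivalent to asymptotic stability of the unforced Poincar\'e map. We show that this fails in infinite dimension, even for a deadbeat Poincar\'e map, and we identify the missing condition. It involves one number, the jitter radius $r$, which is the growth rate of high-frequency perturbations under arbitrarily small variations of the impact times. Asymptotic stability together with $r<1$ implies LISS. The converse holds when the input can shift the impact time and the system is asymptotically linear on weakly null perturbations. Under the first of these two conditions alone, the forced Poincar\'e map is exponentially LISS with linear gain if and only if the orbit is Lipschitz in time at the impact, the eigenvalue test is passed, and $r<1$. We evaluate or bound $r$ for classes of parabolic, delay and wave-type systems. An example shows that unforced exponential stability, in contrast, can depend on whether a Floquet multiplier is transcendental.
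\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eriodic} orbits of systems with impulse effects (SIEs) are the standard model of legged gaits. The state follows a differential equation until it meets a switching surface, where it is reset. Stability of a gait is usually decided from the eigenvalues of a Poincar\'e map \cite{grizzle,westervelt}. Veer, Rakesh and Poulakakis \cite{veer} proved that, in finite dimension, this practice also certifies robustness. A transversal orbit is locally input-to-state stable (LISS) exactly when its forced Poincar\'e map is LISS, and this holds exactly when the unforced map is locally asymptotically stable (LAS).

Machines with elastic links, cables, membranes or feedback latency have infinite-dimensional state spaces. It is natural to ask whether the Poincar\'e map still certifies their robustness. Applying \cite{veer} to modal truncations does not answer this question, since the size of the admissible disturbances may tend to zero as modes are added. The proof in \cite{veer} does not carry over either. It needs a continuously differentiable Poincar\'e map, whereas a semigroup is in general only strongly continuous in time. When the duration of a step depends on the state, the Poincar\'e map need not even be Lipschitz.

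For equilibria, the implication from asymptotic stability to LISS \cite{sontag} does extend to Banach spaces, under uniformity assumptions \cite{mironchenko}; see also the survey \cite{survey}. For infinite-dimensional impulsive systems, Lyapunov and dwell-time conditions are available when the impulse times are prescribed \cite{dm,ds,briat}. Nonrobustness of asymptotic stability for prescribed impulse times is studied in \cite{haimovich}. For periodic solutions with state-triggered events, the closest work we know is that of Gurevich and Ron \cite{gurevich}, who justify a formal linearization of a nondifferentiable Poincar\'e map for unforced hysteresis-delay equations. These works do not give a criterion for LISS of a hybrid periodic orbit in infinite dimension.

This paper gives such a criterion for transversal orbits of semilinear SIEs in Hilbert space. The mechanism behind it is simple. A disturbance of size $\delta$ changes the duration of each step by an amount of order $\delta$. A mode whose frequency is much larger than $1/\delta$ therefore reaches each reset with a phase that the disturbance is free to choose. We call the resulting worst-case growth rate the \emph{jitter radius} $r$. It is computed from the variational equation alone.

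The main result (Theorem~\ref{thm:main}) is that LAS of the unforced Poincar\'e map and $r<1$ together imply LISS of the orbit. No hyperbolicity and no smoothness of the orbit are needed. The two conditions are also necessary, provided that the input can shift the impact time and the system is asymptotically linear on weakly null perturbations. Neither proviso can be omitted. Theorem~\ref{thm:linear} is the corresponding principle of linearized stability. For orbits that are Lipschitz in time at the impact, and inputs that can shift the impact time, the best exponential rate is the larger of $r$ and the spectral radius of the formally linearized Poincar\'e map. In finite dimension $r=0$, and the two theorems of \cite{veer} are recovered for Poincar\'e maps. Section~\ref{sec:example} shows that the eigenvalue test, unforced exponential stability and LISS are three different properties in general.

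Several ingredients have precedents. Sensitivity of hyperbolic and difference equations to small changes of delays is classical \cite{avellar,datko}. Coron and Nguyen \cite{coron} used state-dependent travel times to show that a natural linear criterion fails for equilibria of quasilinear hyperbolic systems. The number $r$ is a local variant of the essential joint spectral radii in \cite{shulman,morris}. Our compactness argument is in the spirit of the theory of $\alpha$-contractions \cite{hale}, and the reduction to the forced Poincar\'e map (Theorem~\ref{thm:reduction}) follows the plan of \cite{veer}.

\section{Background}

\subsection{Notation}

Throughout, $X$ is a real Hilbert space, $\wto$ denotes weak convergence, and $\overline B_\eta$ is the closed ball of radius $\eta$ about the point $x^*$ introduced below. A sequence is \emph{weakly null} if it converges weakly to $0$. We write $\spr$ for the spectral radius and use the comparison classes $\mathcal K$ and $\mathcal{KL}$ in their usual sense. The letter $c$ denotes positive constants that may change from line to line.

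\subsection{Forced Systems With Impulse Effects in Hilbert Space}

Let $\cS:=\{H=0\}$ and $\cS^+:=\{H>0\}$, and consider
\begin{equation}\label{eq:sys}
\Sigma:\begin{cases}
\dot x=Ax+f(x,u), & x\in\cS^+,\\
x^+=\Delta(x^-,v), & x^-\in\cS .
\end{cases}
\end{equation}
Here $u\in L^\infty(\R_+;\R^{n_u})$, and successive resets use successive terms of a bounded sequence $\bar v=(v_k)$ in $\R^{n_v}$. We assume the following.
\begin{itemize}
\item[A.1)] $A$ generates a $C_0$-semigroup $e^{tA}$ on $X$, and $f:X\times\R^{n_u}\to X$ is continuously Fr\'echet differentiable.
\item[A.2)] $\Delta:X\times\R^{n_v}\to X$ is continuously Fr\'echet differentiable.
\item[A.3)] $H(x)=h(\langle g_1,x\rangle,\dots,\langle g_{n_h},x\rangle)$, where $h$ is $C^1$ and each $g_i$ lies in the domain $D(A^*)$.
\end{itemize}
Let $\varphi(t,x,u)$ be the mild solution of the differential equation \cite[Ch.~6]{pazy}. A solution of $\Sigma$ starts in $\cS^+$, follows $\varphi$ until it first meets $\cS$, and is then reset. It continues in this way as long as the reset states lie in $\cS^+$.

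If $z$ is a mild solution of $\dot z=Az+q(t)$ with $q$ locally integrable, and $g\in D(A^*)$, then $\langle g,z\rangle$ is absolutely continuous and \cite{ball}
\begin{equation}\label{eq:weak}
\tfrac{d}{dt}\langle g,z\rangle=\langle A^*g,z\rangle+\langle g,q\rangle\quad\text{a.e.}
\end{equation}
Hence the derivative of $H$ along solutions is given by the continuous function
\[
\dot H(x,u):=\textstyle\sum_i\partial_ih\cdot\big(\langle A^*g_i,x\rangle+\langle g_i,f(x,u)\rangle\big).
\]
The orbit is specified by $x^*\in\cS$, $T^*>0$ and the arc $y(t):=\varphi(t,\Delta(x^*,0),0)$.
\begin{itemize}
\item[A.4)] $y(t)\in\cS^+$ for $0\le t<T^*$, and $y(T^*)=x^*$.
\item[A.5)] $\dot H(x^*,0)<0$.
\end{itemize}
Put $\cO:=y([0,T^*))$ and $\ell:=DH(x^*)$. By A.5, $\ell\neq0$. Fix $\varepsilon_0\in(0,T^*)$ so small that, with $\Tu:=T^*-\varepsilon_0$ and $\Tb:=T^*+\varepsilon_0$, the arc $y$ extends to $[0,\Tb]$ and $\dot H(y(t),0)<0$ on $[\Tu,\Tb]$.

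The arc is continuous but need not be differentiable. Its modulus of continuity at the impact is
\[
\omega(s):=\max\{\|y(t)-x^*\| : t\in[0,\Tb],\ |t-T^*|\le s\}.
\]
We call $\cO$ \emph{regular} if $\omega(s)\le cs$. This holds whenever $y$ is differentiable at $T^*$, and in particular in finite dimension.

\subsection{Forced Poincar\'e Map}

The input during one step is a pair $d=(u,v)$ in $L^\infty(0,\Tb;\R^{n_u})\times\R^{n_v}$, with norm $\|d\|:=\max\{\|u\|_\infty,\|v\|\}$. Define
\[
\Phi(t,x,d):=\varphi(t,\Delta(x,v),u)
\]
and $\cN_\eta:=\{(x,d):x\in\overline B_\eta,\ \|d\|\le\eta\}$. For $t\in[0,\Tb]$, define linear operators $M(t)$ and $B(t)$ by $M(t)\xi+B(t)d:=z(t)$, where $z$ is the mild solution of
\begin{equation}\label{eq:var}
\begin{aligned}
\dot z&=Az+D_xf(y(t),0)z+D_uf(y(t),0)u(t),\\
z(0)&=D_x\Delta(x^*,0)\xi+D_v\Delta(x^*,0)v .
\end{aligned}
\end{equation}
We abbreviate $M:=M(T^*)$ and $B:=B(T^*)$. The three lemmas of this section are proved in Appendix~\ref{app:lemmas}.

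\begin{lemma}\label{lem:flow}
For some $\eta_0>0$, the map $\Phi$ is defined and continuous on $[0,\Tb]\times\cN_{\eta_0}$, and the following hold.
\begin{itemize}
\item[(i)] For $t\in[0,\Tb]$, $\eta\le\eta_0$ and $(x,d),(x',d')\in\cN_\eta$,
\begin{multline*}
\|\Phi(t,x,d)-\Phi(t,x',d')-M(t)(x-x')\\
-B(t)(d-d')\|\le\kappa(\eta)\big(\|x-x'\|+\|d-d'\|\big),
\end{multline*}
where $\kappa$ is bounded and $\kappa(\eta)\to0$ as $\eta\to0$.
\item[(ii)] $M(t)$ and $B(t)$ are uniformly bounded and strongly continuous in $t$. If $z_n\wto0$ and $t_n\to t$, then $M(t_n)z_n\wto0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:impact}
After decreasing $\eta_0$, the following hold with a class-$\mathcal K$ function of the form $\alpha(s)=cs+\omega(cs)$.
\begin{itemize}
\item[(i)] For $(x,d)\in\cN_{\eta_0}$, the function $t\mapsto H(\Phi(t,x,d))$ is positive at $0$ and has exactly one zero $\TI(x,d)$ in $[0,\Tb]$. This zero lies in $(\Tu,\Tb)$ and is Lipschitz in $(x,d)$.
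\item[(ii)] Let $x\in\cS^+$ and $s:=\dist(x,\cO)+\|u\|_\infty$ be sufficiently small. Then $\varphi(\cdot,x,u)$ first meets $\cS$ before time $\Tb$, at a point within $\alpha(s)$ of $x^*$. Until then it stays within $\alpha(s)$ of $\cO$.
\item[(iii)] If $x\in\cS$ is sufficiently close to $\cO$, then $\|x-x^*\|\le\alpha(\dist(x,\cO))$.
\end{itemize}
\end{lemma}

The forced Poincar\'e map $P(x,d):=\Phi(\TI(x,d),x,d)$ is therefore continuous on $\cN_{\eta_0}$. It defines the discrete system
\begin{equation}\label{eq:disc}
x_{k+1}=P(x_k,d_k),\qquad x_k\in\cS,
\end{equation}
with step durations $T_{k+1}:=\TI(x_k,d_k)$.

To place initial states on $\cS$, fix $e\in X$ with $\ell e=1$. For small $\xi\in X$, the function $\lambda\mapsto H(x^*+\xi+\lambda e)$ has slope at least $1/2$ near $0$. Its zero $\lambda(\xi)$ defines a continuous map
\begin{equation}\label{eq:lift}
\begin{gathered}
\pi(\xi):=x^*+\xi+\lambda(\xi)e\in\cS,\\
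|\lambda(\xi)|\le2|H(x^*+\xi)|\le 2|\ell\xi|+o(\|\xi\|).
\end{gathered}
\end{equation}

\subsection{Jitter Radius and Formal Linearization}

For $\mathbf T=(T_1,\dots,T_k)$, write $M[\mathbf T]:=M(T_k)\cdots M(T_1)$ and $|\mathbf T-T^*|:=\max_j|T_j-T^*|$.

\begin{definition}
Let $a_0:=1$ and, for $k\ge1$,
\[
a_k:=\inf_{\varepsilon,\,Y}\ \sup_{|\mathbf T-T^*|\le\varepsilon}\big\|M[\mathbf T]|_Y\big\|,
\]
where $\varepsilon\in(0,\varepsilon_0]$ and $Y$ ranges over the closed subspaces of finite codimension in $X$. The \emph{jitter radius} of $\cO$ is $r:=\inf_{k\ge1}a_k^{1/k}$.
\end{definition}

With all durations frozen at $T^*$, this formula gives the essential spectral radius of $M$. Although $\varepsilon$ tends to zero, $r$ can be larger, because $M(t)$ need not be norm continuous.

\begin{lemma}\label{lem:ak}
Let $k\ge1$.
\begin{itemize}
\item[(i)] For each $a>a_k$ there is $\varepsilon>0$ such that
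\[
\limsup_n\|M[\mathbf T^n]z_n\|\le a\limsup_n\|z_n\|
\]
whenever $z_n\wto0$ and $|\mathbf T^n-T^*|\le\varepsilon$. If $|\mathbf T^n-T^*|\to0$, the inequality holds with $a=a_k$.
\item[(ii)] There are $z_n\wto0$ with $\|z_n\|\le1$, and $\mathbf T^n$ with $|\mathbf T^n-T^*|\to0$, such that $\|M[\mathbf T^n]z_n\|\to a_k$.
\item[(iii)] $a_{k+j}\le a_ka_j$ for all $j$, and $r=\lim_ka_k^{1/k}$.
\end{itemize}
\end{lemma}

Suppose now that $\cO$ is regular. Then the secants $F(t):=(y(t)-x^*)/(t-T^*)$ are bounded. By \eqref{eq:weak} and the density of $D(A^*)$, they converge weakly to a vector $F=:F(T^*)$ as $t\to T^*$, and $\ell F=\dot H(x^*,0)<0$. For $t$ near $T^*$ define
\[
\Pi(t)z:=z-\frac{\ell z}{\ell F(t)}F(t),\qquad L(t):=\Pi(t)M(t),
\]
and put $\Pi:=\Pi(T^*)$, $L:=L(T^*)$. In finite dimension, $L$ is the Jacobian of the Poincar\'e map. We refer to the condition $\spr(L)<1$ as the \emph{eigenvalue test}.

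\subsection{Stability Definitions}

\begin{definition}
The orbit $\cO$ is \emph{LISS} if there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. If $x(0)\in\cS^+$, $\dist(x(0),\cO)<\delta$ and $\nu:=\max\{\|u\|_\infty,\|\bar v\|_\infty\}<\delta$, then the solution exists for all $t\ge0$ and
\[
\dist(x(t),\cO)\le\beta(\dist(x(0),\cO),t)+\gamma(\nu).
\]
\end{definition}

\begin{definition}
The fixed point $x^*$ of \eqref{eq:disc} is \emph{LISS} if there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, whenever $x_0\in\cS$, $\|x_0-x^*\|<\delta$ and $\nu:=\sup_j\|d_j\|<\delta$, the solution exists for all $k$ and
\begin{equation}\label{eq:liss}
\|x_k-x^*\|\le\beta(\|x_0-x^*\|,k)+\gamma(\nu).
\end{equation}
\end{definition}

In either definition, we say \emph{exponentially LISS with rate} $\rho\in(0,1)$ if one can take $\beta(s,t)=N\rho^ts$ and the linear gain $\gamma(s)=Ns$. \emph{Local exponential stability} (LES) means that this estimate holds for zero input. Finally, $x^*$ is \emph{LAS} if, for zero input, it is Lyapunov stable and attracts each point of a neighborhood in $\cS$. The attraction is not required to be uniform.

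\section{Main Results}

Assumptions A.1--A.5 are in force from now on. We first record that the reduction to the forced Poincar\'e map remains valid.

\begin{theorem}\label{thm:reduction}
The orbit $\cO$ is LISS if and only if $x^*$ is LISS. If $\cO$ is regular, the same equivalence holds for exponential LISS and for LES.
\end{theorem}

The passage from the unforced map to the forced one is where infinite dimension matters. The converse statements below use one or both of the following assumptions.
\begin{itemize}
\item[A.6)] $\ell B\ne0$.
\item[A.7)] For every weakly null sequence $z_n$ and every $t\in[0,\Tb]$, the following expressions tend to $0$ in norm:
\begin{gather*}
f(y(t)+z_n,0)-f(y(t),0)-D_xf(y(t),0)z_n,\\
\Delta(x^*+z_n,0)-\Delta(x^*,0)-D_x\Delta(x^*,0)z_n .
\end{gather*}
\end{itemize}
Assumption A.6 says that some input shifts the next impact time at first order. An uncertain ground height, stored in a state that each reset sets to a component of $v$, is an example. Assumption A.7 holds for bounded affine maps, for linear maps whose coefficients are $C^1$ functions of finitely many coordinates, and for $C^1$ maps that take weakly convergent sequences to convergent ones. It also holds for sums of these.

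\begin{theorem}\label{thm:main}
If $x^*$ is LAS and $r<1$, then $\cO$ is LISS. If A.6 and A.7 hold, then the following are equivalent.
\begin{itemize}
\item[(i)] $\cO$ is LISS.
\item[(ii)] $x^*$ is LAS and $r<1$.
\end{itemize}
If A.6 and A.7 hold and $r>1$, then some fixed ball about $x^*$ is left by solutions of \eqref{eq:disc} with arbitrarily small initial deviations and arbitrarily small inputs.
\end{theorem}

The next theorem replaces LAS by a linear test. It does not use A.7. For a regular orbit, put
\[
\varrho:=\max\{\spr(L),\,r\}.
\]

\begin{theorem}\label{thm:linear}
The following statements hold.
\begin{itemize}
\item[(i)] If $\cO$ is regular and $\varrho<1$, then $x^*$ is exponentially LISS with every rate $\rho\in(\varrho,1)$.
\item[(ii)] If A.6 holds and $x^*$ is exponentially LISS with rate $\rho$, then $\cO$ is regular and $\varrho\le\rho$.
\item[(iii)] Suppose that $\cO$ is regular and that the functionals $\ell ML^j$, $j\ge0$, are linearly independent on $\ker\ell$. If $x^*$ is LES with rate $\rho$, then $\varrho\le\rho$.
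\end{itemize}
\end{theorem}

\begin{rem}
Up to a constant factor, $\ell ML^j\xi$ is the first-order change in the duration of step $j+1$ caused by an initial deviation $\xi$. The independence hypothesis in (iii) thus says that these changes do not all obey one finite linear recurrence. For a regular orbit with this property, LES, exponential LISS and $\varrho<1$ are equivalent. The jitter radius then governs stability even without inputs.
\end{rem}

The following proposition, proved in Appendix~\ref{app:prop}, makes the criteria usable. Constant bounded linear terms can be absorbed into $A$ before it is applied.

\begin{prop}\label{prop:r}
If $e^{tA}$ is compact for all $t>0$, and in particular if $\dim X<\infty$, then $r=0$. Suppose instead that $D_xf(y(t),0)$ is compact for each $t$, and that $D_x\Delta(x^*,0)-R$ is compact for a bounded operator $R$.
\begin{itemize}
\item[(i)] If $R$ commutes with the semigroup, then $r$ is the essential spectral radius of $e^{T^*A}R$. In this case $r=0$ if some $e^{tA}$ is compact, and $r\le\spr(L)$ if $\cO$ is regular.
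\item[(ii)] If $\|e^{tA}\|\le e^{-bt}$ for all $t\ge0$, then $r\le e^{-bT^*}\|R\|$.
\item[(iii)] Let $X=X_0\times\ell^2(\mathbb N;\mathbb K^m)$, with $\dim X_0<\infty$ and $\mathbb K\in\{\R,\mathbb C\}$. Let $A$ and $R$ be block diagonal, with $n$-th blocks $\Omega_nJ+D$ and $R_1$, where $J^*=-J$ and $\Omega_n\to\infty$. Let $G$ be the closure of $\{e^{sJ}:s\in\R\}$, and let $\overline D$ be the Frobenius-orthogonal projection of $D$ onto the matrices commuting with $J$. Then $r$ is the joint spectral radius of the matrix family $\{Ue^{T^*\overline D}R_1:U\in G\}$.
\end{itemize}
\end{prop}

\begin{rem}
Within A.1--A.5, LAS therefore implies LISS for parabolic equations with compact semigroups. It also does so for retarded delay equations whose point delays are contained in $A$, whose nonlinearity acts on the finite-dimensional component, and whose resets leave the stored history unchanged. By (ii), it does so for exponentially damped structures whose reset is nonexpansive up to a compact term and whose remaining couplings are compact.

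For a string or beam with uniform viscous damping $2b$, written in modal energy coordinates, (iii) applies with $G=SO(2)$ and $\overline D=-bI$. It gives $r=e^{-bT^*}\|R_1\|$, because a rotation can return the image of the leading singular vector of $R_1$ to its original direction. Thus it is the norm of the reset that counts, and not its eigenvalues.
\end{rem}

\section{Proof of Theorem~\ref{thm:reduction} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We repeatedly use $\chi(s+s')\le\chi(2s)+\chi(2s')$ for $\chi\in\mathcal K$.

Suppose that $\cO$ is LISS. Given $x_0\in\cS$ near $x^*$ and small inputs $d_k=(u_k,v_k)$, start $\Sigma$ at $\Delta(x_0,v_0)$. This point is within $c(\|x_0-x^*\|+\nu)$ of $\cO$. Apply the inputs $u_k$ during consecutive steps. Each step lasts at least $\Tu$, so Lemma~\ref{lem:impact}(iii) gives, for $k\ge1$,
\[
\|x_k-x^*\|\le\alpha\big(\beta(c\|x_0-x^*\|+c\nu,\,k\Tu)+\gamma(\nu)\big).
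\]
For small data this bound keeps $x_k$ in the domain of $P$, so the construction continues by induction. Splitting the sums yields \eqref{eq:liss}.

Suppose that $x^*$ is LISS. By Lemma~\ref{lem:impact}(ii), the first pre-impact state $x_0$ is within $\alpha(\dist(x(0),\cO)+\nu)$ of $x^*$, and the same quantity bounds $\dist(x(t),\cO)$ until then. During the step from $x_k$ to $x_{k+1}$, the same lemma gives
\[
\dist(x(t),\cO)\le\alpha(c\|x_k-x^*\|+c\nu),\qquad k\ge t/\Tb-2 .
\]
Insert \eqref{eq:liss} and split the sums. The solution exists for all time because each full step lasts at least $\Tu$.

If $\cO$ is regular, then $\alpha(s)\le cs$. Both arguments then preserve exponential decay and linear gains, with or without inputs.
\end{proof}

The sufficiency part of Theorem~\ref{thm:main} rests on the following compactness property. It takes the place of the smooth converse Lyapunov function used in finite dimension.

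\begin{lemma}\label{lem:compact}
If $r<1$, then every sufficiently small $\eta>0$ has the following property. Let $(x^n_j)_{-K_n\le j\le0}$ be solutions of \eqref{eq:disc} in $\overline B_\eta$, where $K_n\to\infty$ and the supremum norms of the inputs tend to $0$. Then, along a subsequence, $x_j^n$ converges in norm for every $j\le0$. The limit is a zero-input solution in $\overline B_\eta$.
\end{lemma}

\begin{proof}
Choose $k$ with $a_k<1/2$, and take $\varepsilon$ from Lemma~\ref{lem:ak}(i) with $a=1/2$. Let $\eta$ be so small that $|\TI-T^*|\le\varepsilon$ on $\cN_\eta$. In this proof, $c$ may depend on $k$ but not on $\eta$.

By a diagonal argument we may assume, for every $j\le0$, that
\[
x_j^n\wto\hat x_j,\quad T^n_j\to\hat T_j,\quad\|x_j^n-\hat x_j\|\to m_j\le2\eta .
\]
Fix $j\le-k$. We compare with the unforced sequence that starts at the weak limit and uses the limiting durations:
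\[
w_0:=\hat x_j,\qquad w_i:=\Phi(\hat T_{j+i},w_{i-1},0),\quad1\le i\le k .
\]
Put $\zeta_i^n:=x^n_{j+i}-w_i$. Since $\Phi$ is continuous in $t$ and Lipschitz in $(x,d)$, induction gives $\limsup_n\|\zeta_i^n\|\le cm_j$. In particular $w_i\in\overline B_{c\eta}$, so the $w_i$ are well defined for small $\eta$. Lemma~\ref{lem:flow}(i) now gives
\[
\limsup_n\|\zeta^n_i-M(T^n_{j+i})\zeta^n_{i-1}\|\le c\,\kappa(c\eta)\,m_j .
\]
As $\zeta_0^n\wto0$, Lemma~\ref{lem:ak}(i) yields
\[
\limsup_n\|\zeta^n_k\|\le\big(\tfrac12+c\,\kappa(c\eta)\big)m_j\le\tfrac34m_j
\]
when $\eta$ is small. On the other hand, weak convergence implies
\[
\|\zeta_k^n\|^2\to m_{j+k}^2+\|\hat x_{j+k}-w_k\|^2 .
\]
Hence $m_{j+k}\le\frac34m_j$ for all $j\le-k$. The $m_j$ are bounded and the indices extend to $-\infty$, so every $m_j$ is zero. Continuity of $P$ shows that $(\hat x_j)$ is a zero-input solution.
\end{proof}

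For necessity we need two facts. Small inputs can prescribe the duration of a step, and weakly null perturbations evolve linearly even when their amplitude does not tend to zero.

\begin{lemma}\label{lem:steer}
Assume A.6, and fix $d^\circ$ with $\ell Bd^\circ=1$. For all sufficiently small $\eta_1>0$ the following holds. If $\|x-x^*\|$, $|t-T^*|$ and $|H(\Phi(t,x,0))|$ are at most $\eta_1$, then $\TI(x,sd^\circ)=t$ for some $s$ with $|s|\le2|H(\Phi(t,x,0))|$.
\end{lemma}

\begin{proof}
Consider $s\mapsto H(\Phi(t,x,sd^\circ))$ on $[-2\eta_1,2\eta_1]$. By Lemma~\ref{lem:flow} and continuity of $DH$, its difference quotients tend uniformly to $\ell Bd^\circ=1$ as $\eta_1\to0$. Once they exceed $1/2$, the function has a zero $s$ of the stated size. Uniqueness in Lemma~\ref{lem:impact}(i) gives $\TI(x,sd^\circ)=t$.
\end{proof}

\begin{lemma}\label{lem:asylin}
Assume A.7. If $\eta_1$ is sufficiently small, $\|\xi_n\|\le\eta_1$, $\xi_n\wto0$, $d_n\to0$ and $t_n\to T^*$, then
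\[
\|\Phi(t_n,x^*+\xi_n,d_n)-x^*-M(t_n)\xi_n\|\to0 .
\]
\end{lemma}

\begin{proof}
Since $\Phi$ is Lipschitz in $d$, we may take $d_n=0$. Put $\zeta_n(t):=M(t)\xi_n$, which is weakly null for each $t$, and
\[
e_n(t):=\Phi(t,x^*+\xi_n,0)-y(t)-\zeta_n(t).
\]
By A.7, $e_n(0)\to0$. Moreover, $e_n$ is a mild solution of
\[
\dot e_n=Ae_n+\big[f(y+\zeta_n+e_n,0)-f(y+\zeta_n,0)\big]+q_n,
\]
where $q_n:=f(y+\zeta_n,0)-f(y,0)-D_xf(y,0)\zeta_n$. For small $\eta_1$, all arguments of $f$ lie in balls about $y(t)$ on which $f$ is uniformly Lipschitz. So the bracket has norm at most $c\|e_n\|$, and the $q_n$ are uniformly bounded. By A.7, $q_n(t)\to0$ for each $t$. Dominated convergence and Gronwall's inequality give $e_n\to0$ uniformly on $[0,\Tb]$. Finally, $y(t_n)\to x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:reduction}, it suffices to work with \eqref{eq:disc}.

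\smallskip\noindent(ii)$\implies$(i). This part does not use A.6 or A.7. Take $\eta$ as in Lemma~\ref{lem:compact}, and so small that $x^*$ attracts every point of $\overline B_\eta\cap\cS$.

\emph{Step 1: In the situation of Lemma~\ref{lem:compact}, $x^n_0\to x^*$.}
It suffices to show that every zero-input solution $(\hat x_j)_{j\le0}$ in $\overline B_\eta$ has $\hat x_0=x^*$. Applying Lemma~\ref{lem:compact} to its shifts shows that $\hat x_{-n}$ converges along a subsequence to some $\hat x\in\overline B_\eta\cap\cS$.

Given $\epsilon>0$, choose an open neighborhood of $x^*$ from which zero-input solutions stay in $\overline B_\epsilon$. Some iterate of $\hat x$, say the $m$-th, lies in this neighborhood. By continuity, so does $\hat x_{m-n}$ for some $n\ge m$. Hence $\hat x_0\in\overline B_\epsilon$, and $\epsilon$ was arbitrary.

\emph{Step 2: For each $\epsilon>0$, all solutions with sufficiently small initial deviation and input stay in $\overline B_\epsilon$.}
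We may assume that $\epsilon\le\eta$ and $P(\cN_\epsilon)\subset\overline B_\eta$. If the claim fails, there are solutions whose initial deviations and inputs tend to $0$, and which first leave $\overline B_\epsilon$ at steps $K_n$. Continuity of $P$ at $(x^*,0)$ forces $K_n\to\infty$. Up to and including step $K_n$, these solutions lie in $\overline B_\eta$. Step 1 then gives $x^n_{K_n}\to x^*$, a contradiction.

\emph{Step 3: Comparison functions.}
By Step 2, choose $\delta$ so that solutions with data of size at most $\delta$ stay in $\overline B_\eta$. For $s,\nu\in[0,\delta]$, let $\Gamma(s,\nu,k)$ be the supremum of $\|x_j-x^*\|$ over $j\ge k$, initial deviations at most $s$, and inputs at most $\nu$. This function is bounded, nondecreasing in $s$ and $\nu$, and nonincreasing in $k$. Step 2 gives $\Gamma(s,s,0)\to0$ as $s\to0$. Step 1 gives $\Gamma(\delta,\nu,k)\to0$ as $(\nu,1/k)\to0$.

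We can therefore choose $\gamma\in\mathcal K$, and a continuous function $\psi$ decreasing strictly to $0$, such that
\begin{align*}
\gamma(s)&\ge\max\{\Gamma(s,s,0),\,\Gamma(\delta,s,\lceil1/s\rceil)\},\quad 0<s\le\delta,\\
\psi(k)&\ge\Gamma(\delta,\min\{\delta,1/k\},k),\quad k\ge0,
\end{align*}
with $1/0:=\infty$. If $\nu\ge s$ or $\nu\ge1/k$, then $\Gamma(s,\nu,k)\le\gamma(\nu)$. Otherwise $\Gamma(s,\nu,k)\le\min\{\gamma(s),\psi(k)\}$. Thus \eqref{eq:liss} holds with $\beta(s,k):=\sqrt{\gamma(s)\psi(k)}$.

\smallskip\noindent(i)$\implies$(ii). LAS follows by taking zero input. Fix $\eta_1$ as in Lemmas~\ref{lem:steer} and~\ref{lem:asylin}. We first use only the following consequence of LISS.
\begin{itemize}
\item[($\ast$)] For some $\eta>0$, all solutions with initial deviation and input at most $2\eta$ stay in $\overline B_{\eta_1}$.
\end{itemize}
We may decrease $\eta$, so we assume that $\pi(\xi)$ is defined for $\|\xi\|\le\eta$. Fix any $k$, and take $z_n$ and $\mathbf T^n$ from Lemma~\ref{lem:ak}(ii). We construct solutions, with inputs tending to $0$, such that
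\begin{equation}\label{eq:ride}
x_j^n-x^*=\eta\,M(T_j^n)\cdots M(T^n_1)z_n+o(1),\quad0\le j\le k .
\end{equation}
Here $o(1)$ refers to the norm, as $n\to\infty$ with $\eta$ fixed.

Let $x_0^n:=\pi(\eta z_n)$. By A.3, $H$ is weakly continuous, so \eqref{eq:lift} gives \eqref{eq:ride} for $j=0$. Suppose that \eqref{eq:ride} holds for some $j<k$. Then $x_j^n\wto x^*$ by Lemma~\ref{lem:flow}(ii), and $x_j^n\in\overline B_{\eta_1}$ for large $n$ by ($\ast$). Lemma~\ref{lem:asylin} shows that $\Phi(T^n_{j+1},x^n_j,0)\wto x^*$, so the value of $H$ at these points tends to $0$. Lemma~\ref{lem:steer} provides $s_n\to0$ with $\TI(x^n_j,s_nd^\circ)=T^n_{j+1}$. With this input, Lemma~\ref{lem:asylin} gives \eqref{eq:ride} for $j+1$. Consequently,
\begin{equation}\label{eq:limit}
\|x_k^n-x^*\|\to\eta\,a_k .
\end{equation}

If $x^*$ is LISS, take $2\eta<\delta$ and choose $k$ with $\beta(2\eta,k)\le\eta/2$. Then \eqref{eq:liss} and \eqref{eq:limit} give $a_k\le1/2$, so $r<1$.

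Finally, ($\ast$) and \eqref{eq:limit} alone give $a_k\le\eta_1/\eta$ for all $k$, and hence $r\le1$. So ($\ast$) fails when $r>1$. This is the last assertion of the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

Even for a regular orbit, $P$ need not be differentiable at $(x^*,0)$. It does have a first-order expansion whose coefficients depend on the actual duration of the step.

\begin{lemma}\label{lem:expand}
Let $\cO$ be regular. Put $t:=\TI(x^*+\xi,d)$ and $\xi':=P(x^*+\xi,d)-x^*$. Up to errors $o(\|\xi\|+\|d\|)$,
\begin{align}
\xi'&=M(t)\xi+B(t)d+(t-T^*)F(t),\label{eq:e1}\\
t-T^*&=-\ell\big(M(t)\xi+B(t)d\big)/\ell F(t),\label{eq:e2}\\
\xi'&=L(t)\xi+\Pi(t)B(t)d .\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:e1} is Lemma~\ref{lem:flow}(i) with $(x',d')=(x^*,0)$. Since $\TI$ is Lipschitz and $F(t)$ is bounded, $\|\xi'\|\le c(\|\xi\|+\|d\|)$. As $H(x^*+\xi')=0$, it follows that $\ell\xi'=o(\|\xi\|+\|d\|)$. Applying $\ell$ to \eqref{eq:e1} gives \eqref{eq:e2}, and substitution gives \eqref{eq:e3}.
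\end{proof}

\begin{lemma}\label{lem:norm}
Let $\cO$ be regular and $\rho_1>\varrho$. There are $\varepsilon>0$ and an equivalent norm $|\cdot|_*$ on $X$ such that $|L(t)z|_*\le\rho_1|z|_*$ for all $z$ and all $|t-T^*|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Lambda_k$ be the upper limit of $\|L(T_k)\cdots L(T_1)\|$ as $|\mathbf T-T^*|\to0$, the value $\mathbf T=(T^*,\dots,T^*)$ being allowed. We claim that
\begin{equation}\label{eq:conv}
\Lambda_k\le\|L^k\|+a_k+c\sum_{j=0}^{k-1}a_{k-1-j}\|L^j\|,
\end{equation}
with $c$ independent of $k$. Choose unit vectors $z_n$ and durations $\mathbf T^n$ that realize $\Lambda_k$ in the limit. We may assume that $z_n\wto z$. Put
\[
\zeta_j^n:=L(T_j^n)\cdots L(T_1^n)z_n-L^jz .
\]
Then $\|z\|\le1$, $\zeta_0^n\wto0$ and $\limsup_n\|\zeta_0^n\|\le1$. If $\zeta^n_j\wto0$, then Lemma~\ref{lem:flow}(ii) and the definition of $\Pi(t)$ give
\[
\zeta^n_{j+1}=M(T^n_{j+1})\zeta^n_j-\frac{\ell ML^jz}{\ell F}\big(F(T^n_{j+1})-F\big)+o(1)
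\]
in norm. The second term is weakly null, and its norm is at most $c\|L^j\|$. Thus $\zeta^n_{j+1}\wto0$, and the formula holds for all $j<k$. Solving this recursion and applying Lemma~\ref{lem:ak}(i) to each term proves \eqref{eq:conv}.

Take $\rho_0\in(\varrho,\rho_1)$. Both $a_j$ and $\|L^j\|$ are at most $c\rho_0^j$, so $\Lambda_k\le c(k+1)\rho_0^k$. Fix $k$ with $\Lambda_k<\rho_1^k$. For small $\varepsilon$, every product of $k$ operators $L(t)$ with $|t-T^*|\le\varepsilon$ has norm at most $\rho_1^k$. Products of any length $j$ then have norm at most $c\rho_1^j$. Following \cite{rota}, define
\[
|z|_*:=\sup_{j\ge0}\ \sup_{|T_i-T^*|\le\varepsilon}\rho_1^{-j}\|L(T_j)\cdots L(T_1)z\| .
\]
This norm has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Part (i).} Apply Lemma~\ref{lem:norm} with $\rho_1\in(\varrho,\rho)$. By \eqref{eq:e3},
\[
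|\xi'|_*\le\rho|\xi|_*+c\|d\|
\]
for small $\xi$ and $d$. A small ball for $|\cdot|_*$ is therefore invariant under sufficiently small inputs. Iterating the inequality proves exponential LISS with rate $\rho$.

\smallskip\noindent\emph{Regularity in part (ii).}
Apply Lemma~\ref{lem:steer} with $x=x^*$. Since $|H(y(t))|\le c|t-T^*|$, every duration $t$ near $T^*$ is produced by an input of size at most $c|t-T^*|$. The resulting state is within $c|t-T^*|$ of $y(t)$. Hence every gain in \eqref{eq:liss} satisfies
\begin{equation}\label{eq:gain}
\gamma(cs)\ge\omega(s)-cs\quad\text{for small }s .
\end{equation}
If $\gamma$ is linear, then $\cO$ is regular.

\smallskip\noindent\emph{The bound $\varrho\le\rho$ in parts (ii) and (iii).}
Consider the linear system
\begin{equation}\label{eq:lin}
\begin{aligned}
p_{j+1}&=\Pi(Mp_j+Bd_j),\\
\theta_{j+1}&=-\ell(Mp_j+Bd_j)/\ell F .
\end{aligned}
\end{equation}
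It describes weak limits of rescaled solutions. Indeed, let $\eta_n\to0$. Take solutions of \eqref{eq:disc} with $(x_0^n-x^*)/\eta_n\wto p_0$ and with $d^n_j/\eta_n\to d_j$ in norm. Induction on $j$, using \eqref{eq:e1}, \eqref{eq:e2} and Lemma~\ref{lem:flow}(ii), gives
\begin{equation}\label{eq:blow}
(x^n_j-x^*)/\eta_n\wto p_j,\qquad(T_j^n-T^*)/\eta_n\to\theta_j .
\end{equation}

First take $x_0^n=\pi(\eta_nz)$ with $z\in\ker\ell$, and zero input. The exponential estimate, \eqref{eq:blow} and weak lower semicontinuity of the norm give $\|L^kz\|\le N\rho^k\|z\|$. Since $L$ maps $X$ into $\ker\ell$, we obtain $\spr(L)\le\rho$.

To bound $r$, fix $k$. There is a linear map
\[
\R^k\ni\sigma\mapsto\big(p_0(\sigma),d_0(\sigma),\dots,d_{k-1}(\sigma)\big),
\]
with $p_0(\sigma)\in\ker\ell$, for which \eqref{eq:lin} yields $(\theta_1,\dots,\theta_k)=\sigma$. In case (ii), take $p_0=0$ and choose the $d_j$ successively as multiples of $d^\circ$. In case (iii), take all $d_j=0$ and use the independence of the functionals.

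Let $z_n$ and $\mathbf T^n$ be as in Lemma~\ref{lem:ak}(ii). Choose $\eta_n\to0$ so slowly that the vector $\tau^n$ with entries $(T_j^n-T^*)/\eta_n$ tends to $0$. For $\|\sigma\|\le1$, consider the solution with
\[
x_0=\pi\big(\eta_n(z_n+p_0(\sigma))\big),\qquad d_j=\eta_nd_j(\sigma),
\]
and let $\Theta_n(\sigma)$ be the vector with entries $(T_j-T^*)/\eta_n$, $1\le j\le k$. For large $n$, the map $\Theta_n$ is defined and continuous on the closed unit ball. By \eqref{eq:lift} and \eqref{eq:blow}, $\Theta_n(\sigma_n)\to\sigma$ whenever $\sigma_n\to\sigma$, also along subsequences. By compactness, $\Theta_n$ converges uniformly to the identity.

The continuous map $\sigma\mapsto\sigma-\Theta_n(\sigma)+\tau^n$ therefore sends the unit ball into a ball of radius $o(1)$. By Brouwer's theorem it has a fixed point $\sigma_n$, and $\sigma_n\to0$. The corresponding solution has exactly the durations $\mathbf T^n$. Its inputs are $o(\eta_n)$, and they vanish in case (iii). Its initial deviation is $\eta_nz_n+o(\eta_n)$. By \eqref{eq:e1},
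\[
x_k^n-x^*=\eta_nM[\mathbf T^n]z_n+o(\eta_n).
\]
Dividing the exponential estimate by $\eta_n$ and letting $n\to\infty$ gives $a_k\le N\rho^k$. As $k$ is arbitrary, $r\le\rho$.
\end{proof}

\section{Example: A Transmission Line With Resets}\label{sec:example}

Let $X=\R^2\times L^2(\R/\mathbb Z;\R^2)$. The state consists of a clock $\phi$, a timing offset $\tau$, and the voltage and current $z=(z_1,z_2)$ on a lossless loop with spatial coordinate $s$. The flow is
\[
\dot\phi=1,\quad\dot\tau=0,\quad\partial_tz_1=\partial_sz_2,\quad\partial_tz_2=\partial_sz_1 .
\]
Let $H=1+\tau-\phi$, and let the reset be
\[
\phi^+=0,\quad\tau^+=a\tau+v,\quad z_1^+=\mu z_2,\quad z_2^+=0,
\]
where $|a|<1$ and $\mu>0$. The periodic orbit has $x^*=(1,0,0,0)$ and $T^*=1$. It is regular, the data are affine, and $\ell B(u,v)=v$. Thus A.1--A.7 hold.

\begin{prop}\label{prop:ex}
For this system, $\spr(L)=|a|$ and $r=\mu$. In particular, the eigenvalue test is always passed. Moreover:
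\begin{itemize}
\item[(i)] $\cO$ is LISS if and only if $\mu<1$.
\item[(ii)] If $a=0$, then for every $\mu$ the point $x^*$ is LES, and zero-input solutions of \eqref{eq:disc} reach it in two steps.
\item[(iii)] If $a=1/2$, then $x^*$ is LES if and only if $\mu<2/\sqrt3$.
\item[(iv)] If $a$ is transcendental, then $x^*$ is LES if and only if $\mu<1$, and it is unstable if $\mu>1$.
\end{itemize}
\end{prop}

\begin{proof}
The durations are $T_j=1+\tau_j$, where $\tau_{j+1}=a\tau_j+v_j$. On the $n$-th Fourier mode, a step acts by
\[
\begin{pmatrix}\cos2\pi n\tau_j& i\sin2\pi n\tau_j\\ i\sin2\pi n\tau_j&\cos2\pi n\tau_j\end{pmatrix}
\begin{pmatrix}0&\mu\\0&0\end{pmatrix}.
\]
The product of the first $k$ such matrices has norm
\begin{equation}\label{eq:prod}
\mu^k\prod_{j=1}^{k-1}|\sin2\pi n\tau_j| .
\end{equation}
This is at most $\mu^k$, with equality when every $\tau_j=1/(4n)$. Letting $n\to\infty$ gives $a_k=\mu^k$, so $r=\mu$. The operator $L$ is nilpotent on $z$ and maps $(\phi,\tau)$ to $(a\tau,a\tau)$, so $\spr(L)=|a|$. Statement (i) now follows from Theorems~\ref{thm:reduction}--\ref{thm:linear}.

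For zero input, $\tau_j=a^j\tau_0$. If $a=0$, then \eqref{eq:prod} vanishes for $k\ge2$. This proves (ii).

Let $a=1/2$ and $k\ge2$. The sine factors in \eqref{eq:prod} are $s_i=|\sin2^i\vartheta|$ for $0\le i\le k-2$, where $\vartheta=2\pi n\tau_02^{1-k}$. We use an estimate due to Gelfond \cite{gelfond}. Since
\[
\sin^2\vartheta\,|\sin2\vartheta|=2|\sin\vartheta|^3|\cos\vartheta|\le(\sqrt3/2)^3
\]
for all $\vartheta$, we have
\[
\prod_{i=0}^{k-2}s_i^3\le\prod_{i=0}^{k-3}s_i^2s_{i+1}\le(\sqrt3/2)^{3(k-2)} .
\]
This gives LES for $\mu<2/\sqrt3$. Conversely, take $\tau_0=2^{k-1}/(6n)$, which is arbitrarily small for large $n$. Then $\vartheta=\pi/3$, and \eqref{eq:prod} equals $\mu^k(\sqrt3/2)^{k-1}$. This excludes LES for $\mu\ge2/\sqrt3$, and (iii) follows.

If $a$ is transcendental, then $a,\dots,a^{k-1}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is $S\in\R$ for which all the numbers $Sa^j$, $1\le j<k$, are as close to $1/4$ modulo $1$ as we wish. For $\tau_0=S/n$ with $n$ large, \eqref{eq:prod} is then at least $\mu^k/2$. This excludes LES for $\mu\ge1$ and stability for $\mu>1$. For $\mu<1$, Theorem~\ref{thm:linear}(i) gives LES.
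\end{proof}

Since all operators act mode by mode, the proposition is unchanged if $L^2$ is replaced by any Sobolev space $H^m$. Each truncation to modes $|n|\le n_0$ is LISS by \cite{veer}. For $\mu>1$, however, the constant input $v=(1-a)/(4n_0)$ destabilizes it. The robustness margins of the truncations thus tend to zero, while their Floquet multipliers do not change.

\begin{rem}
Testing all constant periods does not replace the condition $r<1$. Take two copies $z,\tilde z$ of the line, with the reset $z_1^+=\mu\tilde z_2$, $\tilde z_1^+=\mu z_1$ and $z_2^+=\tilde z_2^+=0$. On mode $n$, the post-reset amplitudes of $(z_1,\tilde z_1)$ evolve by
\[
N(\vartheta)=\mu\begin{pmatrix}0&i\sin\vartheta\\ \cos\vartheta&0\end{pmatrix},\qquad\vartheta=2\pi nT_j .
\]
Since $\|N(\vartheta)^2\|\le\mu^2/2$, the fields decay exponentially for every constant period when $\mu<\sqrt2$, uniformly in the period. Alternating the durations $1$ and $1+1/(4n)$ gives growth $\mu$ per step, so $r=\mu$. For $1\le\mu<\sqrt2$ the orbit is therefore not LISS.
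\end{rem}

\begin{rem}
Neither A.6 nor A.7 can be omitted from the converse in Theorem~\ref{thm:main}. If $a=0$ and the input is removed from the reset, then A.7 holds and the orbit is LISS for every value of $r=\mu$. If instead the line is replaced by $\dot z=0$ and $z^+=z/(1+\|z\|^2)$ on an infinite-dimensional space, then A.6 holds and the orbit is LISS, but $r=1$.
\end{rem}

\section{Conclusion}

For transversal periodic orbits of the semilinear systems considered here, LISS still reduces to LISS of the forced Poincar\'e map, but it no longer follows from stability of the unforced map. Adding the condition $r<1$ restores the implication, and this condition is necessary under A.6 and A.7. For regular orbits it yields a linear test for exponential LISS, which is exact under A.6.

For orbits that are not regular, Theorem~\ref{thm:main} still applies and \eqref{eq:gain} bounds the gain from below under A.6, but we have not given a spectral test for LAS. Unbounded input operators and quasilinear equations are also outside the scope of this paper.

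\appendices

\section{}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The set $y([0,\Tb])$ is compact and $Df$ is continuous. Hence the supremum $\kappa_0(\eta)$ of $\|Df(x,u)-Df(y(t),0)\|$ over $t\in[0,\Tb]$, $\|x-y(t)\|\le\eta$ and $\|u\|\le\eta$ tends to $0$ with $\eta$. In particular, $f$ is uniformly Lipschitz on these balls for some $\eta>0$.

Let $t_0\in[0,T^*]$, let $x,x'$ be close to $y(t_0)$, and let $u,u'$ be small. The variation of constants formula and Gronwall's inequality show that the solutions cannot leave these balls before time $\Tb-t_0$. They therefore exist on $[0,\Tb-t_0]$, where
\begin{equation}\label{eq:lip}
\|\varphi(t,x,u)-\varphi(t,x',u')\|\le c\big(\|x-x'\|+\|u-u'\|_\infty\big),
\end{equation}
uniformly in $t_0$. Thus $\Phi$ is continuous in $t$ and uniformly Lipschitz in $(x,d)$, and so it is jointly continuous.

Put $s:=\|x-x'\|+\|d-d'\|$. By the mean value inequality, $\Phi(\cdot,x,d)-\Phi(\cdot,x',d')$ satisfies \eqref{eq:var} for the data $(x-x',d-d')$, with an additional forcing of size at most $c\kappa_0(c\eta)s$. Since $\Delta$ is $C^1$, the error in the initial condition is $o(1)s$ as $\eta\to0$. Gronwall's inequality proves (i).

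Boundedness and strong continuity in (ii) follow from \eqref{eq:var}. For $g\in D(A^*)$ and bounded $z_n$, equation \eqref{eq:weak} shows that the functions $t\mapsto\langle g,M(t)z_n\rangle$ are uniformly Lipschitz. If $z_n\wto0$, they tend to $0$ pointwise, and hence uniformly. Density of $D(A^*)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:impact}]
By A.4, the choice of $\varepsilon_0$ and compactness, there is $c_0>0$ with the following property. For all $x$ sufficiently close to $y(t)$ and all small $u$, we have $H(x)\ge c_0$ if $t\le\Tu$, $\dot H(x,u)\le-c_0$ if $t\ge\Tu$, and $H(x)\le-c_0$ if $t=\Tb$. This gives existence and uniqueness of the zero in (i). The zero is Lipschitz because $H\circ\Phi$ is Lipschitz in $(x,d)$ and decreases at rate at least $c_0$ on $[\Tu,\Tb]$. We also obtain
\begin{equation}\label{eq:trans}
|t-T^*|\le c|H(y(t))|,\qquad0\le t\le\Tb .
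\end{equation}

For (ii) and (iii), let $y(t_0)$, with $t_0\in[0,T^*]$, be a point of $\overline\cO$ nearest to $x$. In (ii), \eqref{eq:lip} gives $\|\varphi(t,x,u)-y(t_0+t)\|\le cs$. The function $H$ changes sign along this solution, so it has a first zero $t_1<\Tb-t_0$. By \eqref{eq:trans}, $|t_0+t_1-T^*|\le cs$. Hence $y(t_0+t_1)$ is within $\omega(cs)$ of $x^*$. For $t\le t_1$, the point $y(t_0+t)$ either lies in $\overline\cO$ or is within $\omega(cs)$ of $x^*$. This proves (ii).

In (iii), $H(x)=0$ and \eqref{eq:trans} give $|t_0-T^*|\le c\dist(x,\cO)$. The claim follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ak}]
For (i), choose $\varepsilon$ and $Y$ for which the supremum defining $a_k$ is below $a$. The orthogonal projection of $z_n$ onto the finite-dimensional space $Y^\perp$ tends to $0$. Hence $\|M[\mathbf T^n]z_n\|\le a\|z_n\|+o(1)$. The last assertion follows by letting $a\downarrow a_k$.

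For (ii), apply the definition successively with $\varepsilon=\varepsilon_0/n$ and $Y=\{z_1,\dots,z_{n-1}\}^\perp$. This gives $\mathbf T^n$ and $z_n\in Y$ with $\|z_n\|\le1$ and $\|M[\mathbf T^n]z_n\|\ge a_k-1/n$. A bounded orthogonal sequence is weakly null, and (i) supplies the opposite inequality.

For (iii), take the sequences given by (ii) for $k+j$. The image of $z_n$ under the first $j$ factors is weakly null by Lemma~\ref{lem:flow}(ii). Applying (i) twice gives $a_{k+j}\le a_ka_j$. The limit formula is Fekete's lemma.
\end{proof}

\section{}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:r}]
Let $z_n\wto0$ and $t_n\to T^*$. By \eqref{eq:var},
\begin{multline*}
M(t_n)z_n=e^{t_nA}D_x\Delta(x^*,0)z_n\\
+\int_0^{t_n}e^{(t_n-s)A}D_xf(y(s),0)M(s)z_n\,ds .
\end{multline*}
Under either compactness hypothesis, the integrand is bounded and tends to $0$ for each $s<T^*$. So the integral tends to $0$. If the semigroup is compact, the first term tends to $0$ as well, and $a_1=0$.

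Under the second hypothesis, $M(t_n)z_n-e^{t_nA}Rz_n\to0$. By induction and Lemma~\ref{lem:ak}, $a_k$ is the largest possible value of
\begin{equation}\label{eq:model}
\limsup_n\|e^{T_k^nA}R\cdots e^{T_1^nA}Rz_n\|
\end{equation}
over $z_n\wto0$ with $\|z_n\|\le1$ and $|\mathbf T^n-T^*|\to0$. Statement (ii) is immediate.

For (i), put $E:=e^{T^*A}R$. The product in \eqref{eq:model} equals $e^{t_nA}RE^{k-1}$, where $t_n:=\sum_jT_j^n-(k-1)T^*\to T^*$. Therefore
\[
\|E^k\|_{\rm ess}\le a_k\le c\|E^{k-1}\|_{\rm ess},
\]
where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators and $c$ is independent of $k$. So $r$ is the essential spectral radius of $E$. If some $e^{tA}$ is compact, then so is a power of $E$. If $\cO$ is regular, then $L-E$ is compact, and hence $r\le\spr(L)$.

For (iii), the map $Q\mapsto JQ-QJ$ is skew-adjoint for the Frobenius product. Its range is thus the orthogonal complement of its kernel, and $D-\overline D=JQ-QJ$ for some $Q$. Consequently,
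\[
(I+Q/\Omega)(\Omega J+D)(I+Q/\Omega)^{-1}=\Omega J+\overline D+O(1/\Omega).
\]
Since $J$ is skew-adjoint and commutes with $\overline D$, it follows that
\[
e^{t(\Omega J+D)}=e^{\Omega tJ}e^{t\overline D}+O(1/\Omega)
\]
uniformly on $[0,\Tb]$. Put $K:=e^{T^*\overline D}R_1$. The components of a weakly null sequence in any finite set of blocks tend to $0$. Hence \eqref{eq:model} gives
\[
a_k\le\max_{U_1,\dots,U_k\in G}\|U_kK\cdots U_1K\| .
\]
For each $\epsilon>0$, the set $\{e^{sJ}:|s|\le S\}$ is $\epsilon$-dense in the compact group $G$ when $S$ is large. The same is true of its translate by $e^{\Omega_nT^*J}$. Given $U_j\in G$, we can therefore find $T^n_j\to T^*$ with $e^{\Omega_nT_j^nJ}\to U_j$. Unit vectors supported in the $n$-th block are weakly null, so equality holds above. Taking $k$-th roots proves (iii).
\end{proof}

\end{document}
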